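# THE KERNELS FOR WHICH CONDITIONAL U-STATISTICS ARE UNIVERSALLY CONSISTENT UNDER DEPENDENCE, WITH AN APPLICATION TO DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harel and Puri (2004) measure the error of a conditional U-statistic at a test point distributed as $k$ consecutive covariates of an absolutely regular process. We ask for which kernels this error tends to zero for every such process with a given response distribution. They turn out to be exactly the virtually continuous functions of Vershik, Zatitskiy and Petrov. For any other kernel, every bounded permutation-symmetric system of weights fails on some finitely dependent process. With continuous responses this includes the Wilcoxon kernel, under every convention for ties. For a prescribed response process, we find the worst limiting error of the window, kernel and nearest neighbor estimators up to a factor $(3k)^3$, and we give a necessary and sufficient condition for Bayes risk consistency.

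*Key words and phrases:* Conditional U-statistics, universal consistency, absolute regularity, virtual continuity, Bayes risk.

## 1. Introduction

Conditional U-statistics, due to Stute (1991), estimate the regression of a function of several responses on the corresponding covariates. This paper determines the kernels for which they are universally consistent when the observations are dependent.

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a strictly stationary sequence in $\mathbb R^d\times\mathbb R^s$. Write $F$ for the law of $X_1$, $\nu$ for the law of $Y_1$, and $Q_x$ for the law of $Y_1$ given $X_1=x$. We call the sequence a *model* if it has two properties. First, it is absolutely regular:

$$\beta(q)=E\sup_{A\in\sigma(Z_i,\,i\ge q)}|P(A\mid Z_i,\ i\le 0)-P(A)|\to0 .$$

Second, given all the covariates, the $Y_i$ are independent with laws $Q_{X_i}$.

Fix $k\ge2$ and a Borel kernel $h:\mathbb R^{sk}\to[0,1]$. The function to be estimated is

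$$m(\mathbf x)=E[h(Y_1,\dots,Y_k)\mid X_1=x_1,\dots,X_k=x_k]=\int h\,d(Q_{x_1}\otimes\cdots\otimes Q_{x_k}).\tag{1.1}$$

A conditional U-statistic has the form

$$m_n(\mathbf x)=\sum_{\mathbf i}W_{\mathbf i}(\mathbf x)\,h(Y_{\mathbf i}),\qquad Y_{\mathbf i}=(Y_{i_1},\dots,Y_{i_k}).\tag{1.2}$$

Here $\mathbf i$ runs over the $k$-tuples of distinct elements of $\{1,\dots,n\}$, and the weights are Borel functions of $\mathbf x,X_1,\dots,X_n$. As in Harel and Puri (2004), the test point $\mathbf X=(X_1^0,\dots,X_k^0)$ is independent of the data and has the law $\mu$ of $(X_1,\dots,X_k)$. Put

$$R=\limsup_{n\to\infty}E|m_n(\mathbf X)-m(\mathbf X)|.$$

The estimator is *consistent* in the model if $R=0$.

*Remark 1.1.* Harel and Puri assume that $S=\sup_{\mathbf i}|h(Y_{\mathbf i})|$, taken over all tuples of distinct positive integers, has a finite $r$-th moment. The shift does not increase $S$ and preserves its law, so by ergodicity $S$ is almost surely constant. Bounded kernels therefore cover their setting. For bounded errors, convergence in $\mathcal L_1$ and in $\mathcal L_r$ are the same.

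For independent data, Stute (1994) extended the theorem of Stone (1977) and proved consistency for every kernel. In that case $\mu=F^k$. Under dependence $\mu$ may be singular with respect to $F^k$, and the conclusion can fail.

For instance, let $X_i=Y_i$ be the Markov chain on $[0,1]$ which stays put with probability $1/2$ and otherwise draws a new uniform value. Let $h=1_{\{y_1\le y_2\}}$. Then $\mu$ gives mass $1/2$ to the diagonal, where $m=1$, while the window estimator tends to $1/2$ there (by symmetry and Lemma 4.2(b) below). So the universal consistency asserted by Harel and Puri needs a restriction. Their condition (ii) is a differentiation property that holds Lebesgue almost everywhere, whereas their Lemma 4.2 uses it $\mu$-almost everywhere.

Giving $h$ the value $1/2$ on ties repairs this example. One may ask whether it repairs all examples, whether better weights would do so, and in general *which kernels admit a universally consistent conditional U-statistic*. We have not seen this question raised. It does not arise for degree one, studied under mixing by Irle (1997). Nor does it arise under the continuity or smoothness assumptions of later work such as Dony and Mason (2008) and Derumigny (2019).

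The answer is a property introduced for other purposes by Vershik, Zatitskiy and Petrov (2013, 2014): the conclusion of Lusin's theorem must hold for $h$ on *product* sets. Those authors showed that such a function has a canonical restriction to every measure with the given marginals. Closely related is the $\omega$-continuity of Erdos, Katavolos and Shulman (1998). The nearest statistical antecedent is Aaronson et al. (1996), who showed that regularity of the kernel matters for ordinary U-statistics of ergodic sequences. For ordinary U-statistics, however, absolute regularity makes every bounded kernel admissible. For conditional ones, even finite dependence does not.

Section 2 states the results, Section 3 treats discrimination, and Section 4 contains the proofs. Sufficiency uses standard tools. The main work is the converse, in which we find partitions over which the averages of $h$ are wrong and then encode them in covariates that the weights cannot decipher in time.

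## 2. Conditions on the weights and main results

We use the maximum norm and consider two classes of weights.

(i) The weights are *symmetric* if $\sum_{\mathbf i}|W_{\mathbf i}|$ is bounded by a constant independent of $n$ and, for every permutation $\pi$,

$$W_{\mathbf i}(\mathbf x;X_{\pi(1)},\dots,X_{\pi(n)})=W_{(\pi(i_1),\dots,\pi(i_k))}(\mathbf x;X_1,\dots,X_n).$$

Such weights may be negative, may be tuned from the covariates, and may be designed with knowledge of $h$, $F$ and $\nu$.

(ii) The weights are *standard* if

$$W_{\mathbf i}(\mathbf x)=\prod_{j=1}^kK_{i_j}(x_j)\Big/\sum_{\mathbf i'}\prod_{j=1}^kK_{i'_j}(x_j)\qquad(0/0=0),$$

with one of the following choices.

* *Window and kernel weights.* $K_i(x)=K((x-X_i)/b_n)$, where $b_n\to0$, $nb_n^d\to\infty$, and $c_11_{\{|z|\le r\}}\le K(z)\le c_2(1+|z|)^{-d-1}$ for some positive $c_1,c_2,r$.
* *Nearest neighbor weights.* $K_i(x)$ indicates that $X_i$ is among the $k_n$ nearest neighbors of $x$, with tied points sharing their weight equally. Here $k_n\to\infty$ and $k_n/n\to0$. Whenever these weights are used, $F$ is assumed to have a density.

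Standard weights are symmetric.

A *box* is a product of $k$ Borel subsets of $\mathbb R^s$, and a *step function* is a finite linear combination of indicators of boxes. A *coupling* is a law on $\mathbb R^{sk}$ whose $k$ marginals equal $\nu$. A set is *thin* if there is a $\nu$-null set containing at least one coordinate of each of its points. Thin sets are null for every coupling.

A *bracket* for $h$ is a pair of $[0,1]$-valued step functions with $v\le h\le u$ $\nu^k$-almost everywhere. The *defect* of $h$ along a coupling $\gamma$ is

$$D(h,\gamma)=\inf_{(v,u)}\int\max(u-h,\ h-v)\,d\gamma ,\tag{2.1}$$

where the infimum is over brackets. Note that brackets are defined through $\nu^k$ but evaluated under $\gamma$. A $\nu^k$-null box is thin, so $v\le u$ outside a thin set, and there the integrand is nonnegative. Dyadic brackets show that $D(h,\gamma)$ is at most the $\gamma$-measure of the discontinuity set of $h$.

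Call a model *noisy* if $Q_x\le C\nu$ for some constant $C$ and all $x$.

**THEOREM 2.1.** *Let the weights be standard. In every model, $R\le D(h,\gamma)$, where $\gamma$ is the law of $(Y_1,\dots,Y_k)$. In every noisy model, $R=0$.*

The next theorem is a converse that holds for all symmetric weights.

**THEOREM 2.2.** *Let the weights be symmetric and let $F$ be non-atomic. Let $(Y_i)$ be a stationary absolutely regular sequence with coefficients $\beta_Y$ and marginal $\nu$, and let $\gamma$ be the law of $(Y_1,\dots,Y_k)$. Consider the models with marginals $F$ and $\nu$ such that*

$$\beta(q+2k)\le\beta_Y(q),\qquad q\ge1,\tag{2.2}$$

*and let $\delta$ be the supremum of $R$ over the noisy ones. Then one of the models considered has response sequence $(Y_i)$, satisfies $Y_i=f(X_i)$ for a Borel function $f$, and has*

$$R\ge(3k)^{-3}D(h,\gamma)-\delta .$$

*If $h$ is an indicator and $0\le t<1$, this model can be chosen so that*

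$$\limsup_{n\to\infty}E\big(|m_n(\mathbf X)-m(\mathbf X)|-t\big)_+\ge(1-t)^2(3k)^{-3}D(h,\gamma)-\delta .\tag{2.3}$$

For standard weights $\delta=0$, so the two theorems give the following.

**COROLLARY 2.1.** *Fix standard weights, a non-atomic $F$, and a stationary absolutely regular response sequence. Then*

$$(3k)^{-3}D(h,\gamma)\le\sup R\le D(h,\gamma),$$

*where the supremum is over the models with this response sequence and covariate law $F$.*

We say that $h$ is *virtually continuous* for $\nu$ if, for every $\varepsilon>0$, there is a compact $B\subset\mathbb R^s$ with $\nu(B)>1-\varepsilon$ such that the restriction of $h$ to $B^k$ is continuous. No modification on a $\nu^k$-null set is allowed. In the terminology of Vershik, Zatitskiy and Petrov this is *proper* virtual continuity.

**THEOREM 2.3.** *Fix $h$, $\nu$ and a non-atomic $F$. The following are equivalent.*

(a) *$h$ is virtually continuous for $\nu$.*

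(b) *All standard weights are consistent in every model with response marginal $\nu$.*

(c) *Some symmetric weights are consistent in every finitely dependent model with marginals $F$ and $\nu$.*

(d) *Some estimator $\hat m_n(\mathbf x;Z_1,\dots,Z_n)$, of any form, satisfies $E|\hat m_n(\mathbf X)-m(\mathbf X)|\to0$ whenever the $Z_i$ are i.i.d. with marginals $F$ and $\nu$, and $\mathbf X$ is independent of them and has arbitrarily dependent components of law $F$. Here $m$ is the last expression in (1.1).*

*Moreover, put $\Delta=\sup_\gamma D(h,\gamma)$, the supremum being over all couplings. The supremum of $R$ over the models in* (c) *is at most $\Delta$ for standard weights, and at least $\frac12(3k)^{-4}\Delta$ for any symmetric weights.*

Thus no symmetric weights handle a kernel that window weights cannot handle. By (d), the same boundary governs estimation from an independent sample once the test points may be dependent.

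*Example 2.1 (rank kernels).* Let $s=1$, $k=2$, and let $\nu$ be non-atomic. Let $h=1$ for $y_1<y_2$ and $h=0$ for $y_1>y_2$, with any values on the diagonal. If $\nu(B)>0$, both values occur with positive measure on $B\times B$. Every bracket therefore has $v=0$ and $u=1$ on the diagonal, outside a thin set. Hence

$$\tfrac12P(Y_1=Y_2)\le D(h,\gamma)\le P(Y_1=Y_2).$$

No convention for ties and no symmetric weights make the conditional Wilcoxon statistic universally consistent. The lower bound applies equally to Kendall's concordance kernel when $\nu$ has a density on $\mathbb R^2$.

*Example 2.2 (separate continuity).* If $k=2$ and $h$ is continuous in its second argument, then $h$ is virtually continuous for every $\nu$. This is the Scorza Dragoni theorem: apply Lusin's theorem to the map $y_1\mapsto h(y_1,\cdot)$, with values in the continuous functions on a large cube.

For $k=3$, even continuity in each argument is not enough. Take

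$$h(\mathbf y)=\frac{|y_1-y_2|\,|y_2-y_3|\,|y_1-y_3|}{(\max_j y_j-\min_j y_j)^3},\qquad h(y,y,y)=0,$$

and let $\nu$ be uniform on $[0,1]$. This kernel is separately continuous and equals $1/4$ on nonconstant arithmetic progressions. A set of positive measure contains such progressions arbitrarily near each of its density points, so $h$ is not virtually continuous.

*Remark 2.1.* Symmetry cannot be dropped from (c). Apply Lemma 4.2(a), with degree one, to the sequence $(Z_i,\dots,Z_{i+k-1})$. In degree one every bounded kernel is a uniform limit of step functions. So the window estimator that uses only consecutive tuples is consistent for every $h$, provided $b_n\to0$ and $nb_n^{dk}\to\infty$.

## 3. Application to discrimination and hidden Markov models

Let $H_1,\dots,H_M$, $M\ge2$, be a Borel partition of $\mathbb R^{sk}$. From $\mathbf X$ we wish to predict which of these sets contains the corresponding vector of responses. Let $m^j$ and $m_n^j$ be (1.1) and (1.2) for the kernel $1_{H_j}$, with standard weights. The rule of Stute (1994) and Harel and Puri (2004) selects a $j$ that maximizes $m_n^j(\mathbf X)$. Denote its probability of error by $L_n$, and the Bayes risk by $L^*$.

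**THEOREM 3.1.** *Fix a non-atomic $F$ and a stationary absolutely regular response sequence, and let $\gamma$ be the law of $(Y_1,\dots,Y_k)$. Then $L_n\to L^*$ in every model with this response sequence and covariate law $F$ if and only if the following holds:*

(B) *For each $j$, $\gamma$-almost all of $H_j$ is covered by countably many boxes, each contained in $H_j$ up to a $\nu^k$-null set.*

*If* (B) *fails, one of these models has $L^*=0$ and*

$$\limsup_n L_n\ge M^{-1}(3k)^{-3}\max_jD(1_{H_j},\gamma)>0 .$$

PROOF. We first show that (B) is equivalent to $D(1_{H_j},\gamma)=0$ for all $j$. If $(v,u)$ is a bracket for $1_{H_j}$, then $\{v>0\}$ is a finite union of boxes of the required kind, and $\gamma(H_j\setminus\{v>0\})$ is at most the integral in (2.1). This gives one direction.

Conversely, under (B) choose finite unions $G_j$ of such boxes with $\gamma(H_j\setminus G_j)\le\varepsilon$. The pairwise intersections of the $G_j$ are thin. The bracket $v=1_{G_j}$, $u=1-1_{\bigcup_{i\ne j}G_i}$ then gives $D(1_{H_j},\gamma)\le M\varepsilon$.

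Sufficiency now follows from Theorem 2.1 and the bound $0\le L_n-L^*\le2\sum_jE|m_n^j(\mathbf X)-m^j(\mathbf X)|$.

For necessity, apply (2.3) to a kernel $1_{H_j}$ of largest defect, with $t=1-1/M$. In the resulting model $m^j\in\{0,1\}$ and $L^*=0$. By Lemma 4.2(a), the weights sum to one with probability tending to one. When they do, $|m_n^j-m^j|>t$ forces an error: either $m^j=0$ and $m_n^j>1/2$, or $m^j=1$ and $m_n^j<1/M$. Since $(|m_n^j-m^j|-t)_+\le1/M$, the bound follows. □

Harel and Puri call a process a hidden Markov model when $(Y_i)$ is a Markov chain and the responses are conditionally independent given the covariates. Theorem 2.2 preserves the response sequence, so it produces hidden Markov models in this sense, though not of the additive form in their (3.4).

As an illustration, let $Y_i=bY_{i-1}+e_i$ be a stationary Gaussian autoregression, possibly with $b=0$, and let $k=M=2$. For $H_1=\{y_1<y_2\}$, condition (B) holds. The direction of the next move is therefore predicted consistently in every model with these responses.

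Now take $H_1=\{y_2-y_1\in\Gamma\}$, where $\Gamma$ is compact, nowhere dense and of positive length. For bounded sets $B_1,B_2$ of positive length, the convolution $1_{B_2}*1_{-B_1}$ is continuous and positive on some interval. Hence no box of positive measure is almost contained in $H_1$, and (B) fails. There is thus a geometrically mixing hidden Markov model with uniform covariates in which the rule is not Bayes risk consistent. Here the responses have a smooth joint density, and changing $H_1$ on a null set does not help.

## 4. Proofs of the theorems

For Theorem 2.1 we need two lemmas. The first collects known facts: the covering argument of Devroye and Wagner (1980) and Devroye and Krzyżak (1989), and the cone argument of Stone (1977). Put $w_i(x)=K_i(x)/\sum_{i'\le n}K_{i'}(x)$.

**LEMMA 4.1.** *For standard weights there are functions $\xi_n(x,z)\ge0$ and a constant $C$ with the following properties, where $\xi_{ni}(x)=\xi_n(x,X_i)/n$.*

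(a) *$\int\xi_n(x,z)F(dz)=1$ for $F$-almost all $x$, and $\int\xi_n(x,z)F(dx)\le C$ for all $z$.*

(b) *$\iint_{|x-z|>\eta}\xi_n(x,z)F(dx)F(dz)\to0$ for each $\eta>0$.*

(c) *$s_n(x):=\sup_z\xi_n(x,z)/n\to0$ in $F$-probability.*

(d) *$\sum_i|w_i(x)-\xi_{ni}(x)|\le|1-\sum_i\xi_{ni}(x)|$ for $F$-almost all $x$.*

PROOF. For kernel weights take

$$\xi_n(x,z)=K((x-z)/b_n)\Big/\int K((x-z')/b_n)F(dz').$$

Property (d) and the first part of (a) are immediate. Tile $\mathbb R^d$ by cubes $J$ of side $rb_n$. For $x\in J$ the denominator is at least $c_1F(J)$, so

$$\int_J\xi_n(x,z)F(dx)\le c_1^{-1}\sup_{x\in J}K((x-z)/b_n).$$

Summing over all cubes gives (a). Summing over the cubes that meet $\{|x-z|>\eta\}$ gives (b). The cubes that meet a fixed ball and have $nF(J)\le T$ carry total mass $O(T/(nb_n^d))$, which gives (c).

For nearest neighbors, let $r_n(x)$ be the smallest radius of a ball about $x$ of mass $k_n/n$, and take $\xi_n(x,z)=(n/k_n)1_{\{|x-z|\le r_n(x)\}}$. Then $s_n=1/k_n$, and $r_n\to0$ on the support of $F$. The differences $w_i-\xi_{ni}$ all have the same sign, which gives (d).

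For the second part of (a), cover the unit sphere by $C$ Borel sets of diameter less than one, and consider the corresponding cones with vertex $z$. If $x,x'$ lie in one cone and $|x'-z|\le|x-z|\le r_n(x)$, then $|x'-x|\le r_n(x)$. So within each cone the set $\{x:|x-z|\le r_n(x)\}$ is an increasing union of sets of mass at most $k_n/n$. □

For a Borel kernel $g$ with values in $[0,1]$, write $m_n^g$ for (1.2) and $m^g$ for the last expression in (1.1).

**LEMMA 4.2.** *Let the weights be standard and $k\ge1$. Let $(Z_i)$ be any stationary absolutely regular sequence. Let $\mathbf X$ be independent of it, with components of law $F$ and any joint law. Then:*

(a) *$E|m_n^g(\mathbf X)-m^g(\mathbf X)|\to0$ if $g$ is a step function;*

(b) *$\limsup_nE\,m_n^g(\mathbf X)\le\|m^g\|_{L^\infty(F^k)}$ for every $g$.*

PROOF. Fix $\varepsilon>0$. Choose $q$ and $L$ with $\beta(q)\le\varepsilon/2$ and $q/L\le\varepsilon/2$. Divide the positive integers into blocks of length $L$, and call the first $L-q$ observations of a block its core.

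By the coupling lemma of Berbee (1979), the cores can be replaced by independent vectors with the same laws, each differing from the original with probability at most $\beta(q)$. Fill the other positions with independent copies of $Z_1$. This gives a sequence $(Z_i^*)$, constructed independently of $\mathbf X$, whose blocks are independent and whose terms have the law of $Z_1$. The set $I=\{i\le n:Z_i\ne Z_i^*\}$ satisfies $E|I|\le\varepsilon n$.

Put $\xi_{ni}^*(x)=\xi_n(x,X_i^*)/n$, and let $X^0$ be any component of $\mathbf X$. By Lemma 4.1(a),

$$E\sum_{i\in I}(\xi_{ni}+\xi^*_{ni})(X^0)\le2C\varepsilon .\tag{4.1}$$

Let $B\subset\mathbb R^s$ be Borel. The sum $\sum_i\xi_{ni}^*(x)1_B(Y_i^*)$ has mean $\int\xi_n(x,z)Q_z(B)F(dz)$. This mean tends to $Q_x(B)$ in $L^1(F)$, as one sees by approximating $z\mapsto Q_z(B)$ in $L^1(F)$ by a bounded uniformly continuous function and using Lemma 4.1(a),(b). The variance of the sum is at most $Ls_n(x)$, so its mean absolute deviation is at most $\min(2,\sqrt{Ls_n(x)})$. By Lemma 4.1(c) and (4.1), and since $\varepsilon$ is arbitrary,

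$$\sum_i\xi_{ni}(X^0)1_B(Y_i)\to Q_{X^0}(B)\quad\text{in }\mathcal L_1 .$$

Taking $B=\mathbb R^s$ and using Lemma 4.1(c),(d), we obtain in $\mathcal L_1$, for every $B$,

$$\sum_i|w_i-\xi_{ni}|(X^0)\to0,\qquad\max_iw_i(X^0)\to0,\qquad\sum_iw_i(X^0)1_B(Y_i)\to Q_{X^0}(B).\tag{4.2}$$

Give every tuple in $\{1,\dots,n\}^k$ the weight $\overline W_{\mathbf i}=\prod_jw_{i_j}(X_j^0)$. The total weight tends to one. The tuples with two entries in one block, including those with repeated entries, have total weight at most $k^2L\max_{i,j}w_i(X_j^0)$, which tends to zero. We may therefore replace $W$ by $\overline W$, and keep or discard these tuples. When $g$ is the indicator of a box, $\sum\overline W_{\mathbf i}g(Y_{\mathbf i})$ is a product of $k$ sums of the last kind in (4.2). This proves (a).

For (b), put $w_i'=\min(w_i,\xi_{ni}^*)1_{\{i\notin I\}}$. By (4.1) and (4.2), $E\sum_i(w_i-w_i')(X^0)\le2C\varepsilon+o(1)$. Hence

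$$E\,m_n^g(\mathbf X)\le2kC\varepsilon+o(1)+E\sum_{\mathbf i}g(Y_{\mathbf i}^*)\prod_j\xi_{ni_j}^*(X_j^0),$$

where the entries of $\mathbf i$ lie in distinct blocks. Given $\mathbf X=\mathbf x$, each term has expectation

$$n^{-k}\int m^g(\mathbf z)\prod_j\xi_n(x_j,z_j)\,F^k(d\mathbf z)\le n^{-k}\|m^g\|_{L^\infty(F^k)} .$$

There are at most $n^k$ terms, and (b) follows. □

**Proof of Theorem 2.1.** Let $(v,u)$ be a bracket, and let $N$ be the $\nu^k$-null set on which $v\le h\le u$ fails. Since $\int m^{1_N}dF^k=\nu^k(N)=0$, Lemma 4.2(b) gives $E\,m_n^{1_N}(\mathbf X)\to0$. Also

$$m_n^v-m_n^{1_N}\le m_n\le m_n^u+m_n^{1_N}.$$

By Lemma 4.2(a) and Jensen's inequality,

$$R\le E\max(m^u-m,\ m-m^v)(\mathbf X)\le\int\max(u-h,h-v)\,d\gamma .$$

Taking the infimum gives $R\le D(h,\gamma)$. The argument applies to any test law $\mu$ with marginals $F$, with $\gamma=\int\bigotimes_jQ_{x_j}\,\mu(d\mathbf x)$.

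If $Q_x\le C\nu$, choose a $[0,1]$-valued step function $g$ with $\int|h-g|\,d\nu^k\le\varepsilon$. Then $m^{|h-g|}\le C^k\varepsilon$ everywhere, and Lemma 4.2 gives $R\le2C^k\varepsilon$. □

We turn to the converse. Let $\Omega=\mathbb R^{sk}\times[0,1]$ carry the non-atomic measure $\Pi=\gamma\otimes\text{Lebesgue}$. Write $y_1(\omega),\dots,y_k(\omega)$ for the first $k$ components of $\omega$, and $h(\omega)$ for the value of $h$ at them. Partitions of $\Omega$ are finite, are taken modulo null sets, and have cells of positive measure.

If $\Pi(A)>0$, let $\nu_j^A$ be the law of $y_j$ given $A$, so that $\nu_j^A\le\nu/\Pi(A)$. For partitions $\mathcal P=(\mathcal P_1,\dots,\mathcal P_k)$ define

$$h_{\mathcal P}(\omega)=\int h\,d\big(\nu_1^{\mathcal P_1(\omega)}\otimes\cdots\otimes\nu_k^{\mathcal P_k(\omega)}\big),$$

where $\mathcal P_j(\omega)$ is the cell containing $\omega$.

**LEMMA 4.3.** *Suppose that $t=0$, or that $h$ is an indicator and $0\le t<1$. Every partition $\mathcal R$ has refinements $\mathcal P_1,\dots,\mathcal P_k$ such that*

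$$\int(|h_{\mathcal P}-h|-t)_+\,d\Pi\ge\frac{(1-t)^2}{9k^2}D(h,\gamma).\tag{4.3}$$

PROOF. We may assume $D=D(h,\gamma)>0$. Fix $\varepsilon>0$. Refine $\mathcal R$ so that on each cell $|h(\omega)-c|\le\varepsilon$ for a constant $c\in[0,1]$ depending on the cell. If $h$ is an indicator, arrange that $h(\omega)=c$.

For a non-null subset $A$ of a cell, let $\rho(A)$ be the essential supremum of $|h-c|$ under $\bigotimes_j\nu_j^A$. If $h$ is an indicator, then $\rho(A)\in\{0,1\}$. Call $A$ *stable* if $\rho(A')\ge\rho(A)-\varepsilon$ for all non-null $A'\subset A$. Every non-null subset of a cell contains a stable set, namely any subset on which $\rho$ is within $\varepsilon$ of its infimum. A maximal disjoint family $\mathcal A$ of stable sets is therefore countable and covers almost all of $\Omega$.

We claim that

$$\sum_{A\in\mathcal A}\Pi(A)\rho(A)\ge D-\varepsilon .\tag{4.4}$$

Let $B_A$ be the box $\prod_j\{d\nu_j^A/d\nu>0\}$. On this box $|h-c|\le\rho(A)$ holds $\nu^k$-almost everywhere, and the box contains $(y_1(\omega),\dots,y_k(\omega))$ for almost all $\omega\in A$.

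Take a finite subfamily of $\mathcal A$. Let $u(\mathbf y)$ be the minimum of $1$ and the numbers $c+\rho(A)$, over the members $A$ with $\mathbf y\in B_A$. Let $v(\mathbf y)$ be the maximum of $0$ and the corresponding numbers $c-\rho(A)$. Then $(v,u)$ is a bracket. The integrand of (2.1) is at most $\rho(A)+\varepsilon$ almost everywhere on each member $A$, and at most $1$ elsewhere. Letting the subfamily increase proves (4.4).

Put $\eta=(1-t)/(4k)$. A *group* in $A\in\mathcal A$ consists of disjoint sets $A_0,\dots,A_k\subset A$ such that

$$\Pi(A_1)=\dots=\Pi(A_k)>0,\qquad\Pi(A_0)=\eta\,\Pi(A_1),\qquad\Big|\int h\,d\bigotimes_{j=1}^k\nu_j^{A_j}-c\Big|\ge\rho(A)-2\varepsilon .$$

Every non-null $A'\subset A$ contains a group. To see this, identify $A'$ with an interval as a measure space, and consider $\tilde h(\omega_1,\dots,\omega_k)=h(y_1(\omega_1),\dots,y_k(\omega_k))$ on $(A')^k$. The essential supremum of $|\tilde h-c|$ is $\rho(A')\ge\rho(A)-\varepsilon$. So $\tilde h$ has an interior Lebesgue point with distinct coordinates at which $|\tilde h-c|>\rho(A)-2\varepsilon$. Take for $A_1,\dots,A_k$ short intervals of equal length around these coordinates, and choose $A_0$ in what remains.

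By maximality again, countably many disjoint groups cover almost all of $\Omega$. Retain finitely many of them, so that their measures, each multiplied by the corresponding $\rho(A)$, sum to at least $D-2\varepsilon$. Let $\mathcal P_j$ consist of the sets $A_0\cup A_j$ of the retained groups, together with the remainder of each cell of $\mathcal R$.

For a retained group in $A$,

$$\bigotimes_j\nu_j^{A_0\cup A_j}=\tau\bigotimes_j\nu_j^{A_j}+(1-\tau)\lambda,\qquad\tau=(1+\eta)^{-k}\ge1-k\eta,$$

where the probability measure $\lambda$ is absolutely continuous with respect to $\bigotimes_j\nu_j^A$. Consequently, on $A_0$,

$$|h_{\mathcal P}-h|\ge\tau(\rho(A)-2\varepsilon)-(1-\tau)\rho(A)-\varepsilon\ge\frac{1+t}2\rho(A)-3\varepsilon .$$

Since $t=0$ or $\rho(A)\in\{0,1\}$, this gives $(|h_{\mathcal P}-h|-t)_+\ge\frac{1-t}2\rho(A)-3\varepsilon$ on $A_0$. The set $A_0$ occupies a fraction $\eta/(k+\eta)\ge(1-t)/(4k^2+1)$ of its group. The left side of (4.3) is therefore at least

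$$\frac{(1-t)^2}{8k^2+2}(D-2\varepsilon)-3\varepsilon .$$

As $8k^2+2<9k^2$, a small enough $\varepsilon$ gives (4.3). □

**Proof of Theorem 2.2.** We prove (2.3) under either hypothesis of Lemma 4.3. The case $t=0$ is the first assertion of the theorem. The device of randomizing the model and then applying Fatou's lemma is familiar from slow-rate theorems such as Devroye (1982). The randomization used here is a one-time pad.

*Step 1: the covariates.* Apply Lemma 4.3 repeatedly, starting from the trivial partitions $\mathcal P^0_j$. This gives partitions $\mathcal P^l=(\mathcal P_1^l,\dots,\mathcal P_k^l)$, $l\ge1$, that satisfy (4.3), with each $\mathcal P_j^l$ refining $\mathcal P_j^{l-1}$. By including one more member of a countable generating family in $\mathcal R$ at each stage, we ensure that each sequence $(\mathcal P_j^l)_l$ generates the Borel sets modulo null sets. Write $h^{(l)}=h_{\mathcal P^l}$. Put also $\mathcal P_0^l=\mathcal P_1^l$ and $y_0=y_1$.

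Independently of $(Y_i)$, take independent variables $S_i$, uniform on $[0,1]$, and $T_i\in\{0,1\}$ with $P(T_i=1)=1/k$. Say that a *run* occupies $i,\dots,i+k-1$ if $(T_i,\dots,T_{i+k-1})=(1,0,\dots,0)$. Runs are disjoint, and a run starts at a given time with probability

$$p=k^{-1}(1-1/k)^{k-1}\ge(3k)^{-1}.$$

The $j$-th time of a run starting at $i$ receives *type* $j$ and *mark* $(Y_i,\dots,Y_{i+k-1},S_i)\in\Omega$. A time $i$ outside all runs receives type $0$ and mark $(Y_i,\dots,Y_{i+k-1},S_i)$. Given that a time has type $j$, its mark $\omega$ has law $\Pi$ and its response is $y_j(\omega)$.

For each cell $A$ of $\mathcal P_j^{l-1}$, divide $[0,1)$ into intervals of lengths $\Pi(A')/\Pi(A)$, one for each cell $A'\subset A$ of $\mathcal P_j^l$. If time $i$ has type $j$ and mark $\omega$, draw $V_{il}$ uniformly from the interval belonging to $\mathcal P_j^l(\omega)$, and draw $U_{il}$ uniformly from $[0,1)$. All these draws are conditionally independent.

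Let $N_1,N_2,\dots$ be positive integers, to be chosen in Step 3. A *key* is an array $\theta=(\theta_l(a))_{l\ge1,a\ge0}$ of numbers in $[0,1)$. Define

$$X_i=\Big(j,\ \big(U_{il},\ V_{il}+\theta_l(\lfloor N_lU_{il}\rfloor)\bmod1\big)_{l\ge1}\Big).\tag{4.5}$$

Given the type and $V_{i1},\dots,V_{i,l-1}$, the mark has law $\Pi$ conditioned on the cell that these variables determine. Hence $V_{il}$ is conditionally uniform. It follows that the law of $X_i$ is the product of the law of the type and countably many Lebesgue measures, whatever $\theta$ and $(N_l)$ may be. Non-atomic standard probability spaces are isomorphic, so we identify this space with $(\mathbb R^d,F)$ once and for all.

For a fixed key, $X_i$ determines the type and all the cells of the mark. Thus $Y_i=f(X_i)$ almost surely for a Borel $f$. Moreover, $(X_i,Y_i)$ is a fixed function of the responses and of an independent i.i.d. sequence at the times $i-k+1,\dots,i+k-1$. Each key therefore defines a model that satisfies (2.2).

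Construct $\mathbf X$ from an independent copy of all the variables, using the same key. Let $G$ be the event that a run starts at time $1$ in this copy, and let $\omega^0$ be the mark at that time. Then $P(G)=p$, the law of $\omega^0$ given $G$ is $\Pi$, and $m(\mathbf X)=h(\omega^0)$ on $G$. Put

$$\sigma_l=1_G\,1_{\{|h^{(l)}(\omega^0)-h(\omega^0)|>t\}}\operatorname{sign}\big(h^{(l)}(\omega^0)-h(\omega^0)\big).$$

We have $(|x|-t)_+\ge\sigma x-t|\sigma|$ for $\sigma\in\{-1,0,1\}$. Together with (4.3) this yields

$$E(|m_n(\mathbf X)-m(\mathbf X)|-t)_+\ge\frac{(1-t)^2}{(3k)^3}D(h,\gamma)+E\,\sigma_l\big(m_n(\mathbf X)-h^{(l)}(\omega^0)\big).\tag{4.6}$$

It remains to bound the last term from below along a sequence $n=n_l$.

*Step 2: truncation at level $l$.* Fix $l$ and the key. Obtain $X_i^l$ from (4.5) by replacing the second entry of each pair above level $l$ by a fresh uniform variable. Define $\mathbf X^l$ in the same way. The law of $X_i^l$ is still $F$.

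Let the *label* $\Lambda_i=(j,A)$ record the type of time $i$ and the cell of $\mathcal P_j^l$ that contains its mark. The label takes finitely many values and is a function of $X_i^l$. Given all labels and responses, the $X_i^l$ are independent, and the law of each depends only on its label. The law of $Y_i$ given $X_i^l$ is $\nu^{\Lambda_i}:=\nu_j^A$.

Draw new responses $\tilde Y_i$ with laws $\nu^{\Lambda_i}$, independently given everything else. Then $(X_i^l,\tilde Y_i)$ is a noisy model that satisfies (2.2) and has marginals $F$ and $\nu$. On $G$, its regression function at $\mathbf X^l$ equals $h^{(l)}(\omega^0)$. Let $m_{n,l}$ and $\tilde m_{n,l}$ be the estimators computed from $(X_i^l,Y_i)$ and $(X_i^l,\tilde Y_i)$ respectively. By the definition of $\delta$,

$$\liminf_nE\,\sigma_l\big(\tilde m_{n,l}(\mathbf X^l)-h^{(l)}(\omega^0)\big)\ge-\delta .\tag{4.7}$$

We now use the symmetry of the weights to remove the tilde. Condition on all labels and on both response sequences. Two tuples with the same label vector are related by a permutation that preserves labels, and hence preserves the conditional law of the covariates. Their weights therefore have the same conditional expectation.

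For a label vector $\mathbf a$, let $\bar h_{\mathbf a}$ be the average of $h(Y_{\mathbf i})-h(\tilde Y_{\mathbf i})$ over the tuples with that label vector, or zero if there are none. If $C$ bounds $\sum|W_{\mathbf i}|$, we obtain

$$\sup_{\mathbf x}\big|E[m_{n,l}(\mathbf x)-\tilde m_{n,l}(\mathbf x)]\big|\le C\,E\max_{\mathbf a}|\bar h_{\mathbf a}| .\tag{4.8}$$

For a stationary absolutely regular sequence and a bounded measurable kernel, the U-statistic converges almost surely to the integral of the kernel under the product of the marginal laws (Aaronson et al. (1996), Theorem U). Apply this to $(\Lambda_i,Y_i)$ and to $(\Lambda_i,\tilde Y_i)$, which have the same one-dimensional law. Both averages in $\bar h_{\mathbf a}$ tend to $\int h\,d\bigotimes_j\nu^{a_j}$, so the right side of (4.8) tends to zero.

Since $(\sigma_l,\mathbf X^l)$ is independent of the training variables, (4.7) now gives

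$$\liminf_nE\,\sigma_l\big(m_{n,l}(\mathbf X^l)-h^{(l)}(\omega^0)\big)\ge-\delta .\tag{4.9}$$

*Step 3: choice of the key.* Let the $\theta_l(a)$ now be i.i.d. uniform and independent of everything else, and write $\mathbb E$ for expectation that includes the key. By Fatou's lemma, (4.9) also holds with $\mathbb E$.

Condition on all variables except the keys above level $l$. Suppose that, at every level $l'>l$, the $n+k$ integers $\lfloor N_{l'}U_{il'}\rfloor$ belonging to the sample and the test point are distinct. Then the second entries in (4.5) above level $l$ are conditionally i.i.d. uniform, exactly as in the truncated construction. The supposition fails with probability at most $(n+k)^2\sum_{l'>l}N_{l'}^{-1}$. As the weights do not depend on the key,

$$\big|\mathbb E\,\sigma_lm_n(\mathbf X)-\mathbb E\,\sigma_lm_{n,l}(\mathbf X^l)\big|\le2C(n+k)^2\sum_{l'>l}N_{l'}^{-1}.\tag{4.10}$$

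The construction truncated at level $l$ involves only $N_1,\dots,N_l$. Start with $N_1=1$. Given $N_1,\dots,N_l$, choose $n_l$ larger than its predecessors and such that the expectation in (4.9), taken with $\mathbb E$, is at least $-\delta-1/l$ at $n=n_l$. Then put $N_{l+1}=2^{l+1}(n_l+k)^2$.

At $n=n_l$, the right side of (4.10) is at most $2C2^{-l}$. Hence (4.6) gives

$$\liminf_l\ \mathbb E(|m_{n_l}(\mathbf X)-m(\mathbf X)|-t)_+\ge(1-t)^2(3k)^{-3}D(h,\gamma)-\delta .$$

The errors are bounded. By the reverse Fatou lemma, (2.3) holds for at least one key. □

The last lemma identifies the kernels that have no defect. The selection of countably many boxes in its proof is a device from the theory of $\omega$-open sets; see Shulman, Todorov and Turowska (2011).

**LEMMA 4.4.** *The kernel $h$ is virtually continuous for $\nu$ if and only if $D(h,\gamma)=0$ for every coupling $\gamma$.*

PROOF. Suppose that $h$ is continuous on $B^k$, where $B$ is compact and $\nu(B)>1-\varepsilon$. By uniform continuity there is a bracket with $v\le h\le u$ everywhere and $u-v\le\varepsilon$ on $B^k$. Thus $D(h,\gamma)\le(k+1)\varepsilon$ for every coupling.

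For the converse, let $c\in[0,1]$ be rational, and let $\mathcal B_c$ be the family of boxes on which $h\le c$ holds $\nu^k$-almost everywhere. This family is separable for the pseudometric $\sum_j\nu(B_j\triangle B_j')$. Choose a countable dense subfamily $\mathcal B_c'$. Each box in $\mathcal B_c$ can be approximated from $\mathcal B_c'$ with summable errors. By the Borel–Cantelli lemma, it is then contained in $\bigcup\mathcal B_c'$ up to a thin set.

Enumerate the functions $c1_B+(1-1_B)$, with $c$ rational and $B\in\mathcal B_c'$, and let $u_i$ be the minimum of the first $i$ of them. Each $u_i$ is a step function with $u_i\ge h$ almost everywhere, and $u_i$ decreases to a limit $h^+$. For any bracket $(v,u)$, the function $u$ is constant on the boxes of a finite grid, so the preceding paragraph shows that $h^+\le u$ outside a thin set. In the same way construct $v_i\uparrow h^-$, with $h^-\ge v$ outside a thin set for every bracket.

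Each $(v_i,u_i)$ is a bracket, so $h^-\le h^+$ outside a thin set. For every coupling,

$$\int\max(h^+-h,\ h-h^-)\,d\gamma\le D(h,\gamma)=0 .$$

Hence the Borel set $A$ on which $h^-=h=h^+$ fails is null for every coupling.

The duality theorem of Kellerer (1984) states that, for a Borel set $A$, $\sup_\gamma\gamma(A)$ equals the infimum of $\sum_j\int f_j\,d\nu$ over integrable Borel functions with $1_A(\mathbf y)\le\sum_jf_j(y_j)$ everywhere. After adding constants with sum zero, we may take all $f_j\ge0$. Each point of $A$ then has a coordinate in $\bigcup_j\{f_j\ge1/k\}$, and this set can be given arbitrarily small measure. The upper limit of a sequence of such sets with summable measures is a null set $N$ that contains a coordinate of each point of $A$.

By Lusin's theorem, choose a compact $B$ disjoint from $N$, with $\nu(B)>1-\varepsilon$, on which the indicators of the countably many sides of the chosen boxes are all continuous. On $B^k$ the functions $u_i$ and $v_i$ are continuous, $u_i\downarrow h$ and $v_i\uparrow h$. So $h$ is both upper and lower semicontinuous on $B^k$. □

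**Proof of Theorem 2.3.** By Lemma 4.4, (a) is equivalent to $\Delta=0$. Theorem 2.1 gives $R\le\Delta$ for standard weights, so (a) implies (b). Its proof covers arbitrary test laws with marginals $F$, so (a) also implies (d). Window weights show that (b) implies (c).

Let $\gamma_0$ be any coupling. Form runs as in Step 1, place an independent vector of law $\gamma_0$ on each run, and place independent variables of law $\nu$ at all other times. This gives a stationary finitely dependent response sequence with marginal $\nu$ and with $\gamma\ge p\gamma_0$. The integrand in (2.1) is nonnegative outside a thin set, so

$$D(h,\gamma)\ge(3k)^{-1}D(h,\gamma_0).\tag{4.11}$$

For given symmetric weights, let $R^*$ be the supremum of $R$ over the models in (c). Apply Theorem 2.2 to the response sequence just constructed. By (2.2), all the models involved are finitely dependent. Hence $\delta\le R^*$ and

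$$R^*\ge(3k)^{-4}D(h,\gamma_0)-R^* .$$

This proves $R^*\ge\frac12(3k)^{-4}\Delta$. In particular, (c) implies (a).

Finally assume (d), and truncate $\hat m_n$ to $[0,1]$. Repeat the proof of Theorem 2.2 for the same response sequence, with $t=0$ and with $\hat m_n$ in place of $m_n$. Keep the test points as they are, but let the training sample consist of $n$ independent copies of the variables attached to time $1$, all using the same key.

For a fixed key, the pairs $(X_i^l,Y_i)$ are now i.i.d. with marginals $F$ and $\nu$ and conditional laws $\nu^{\Lambda_i}$. So (d) gives (4.9) directly, with $\delta=0$. Steps 1 and 3 use only that the estimator is a bounded Borel function not depending on the key. They yield a key for which

$$\limsup_nE|\hat m_n(\mathbf X)-m(\mathbf X)|\ge(3k)^{-3}D(h,\gamma).$$

By (d), the left side is zero. By (4.11), $D(h,\gamma_0)=0$. Since $\gamma_0$ was arbitrary, (a) follows. □

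## References

Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill, T. and Weiss, B. (1996). Strong laws for L- and U-statistics, *Transactions of the American Mathematical Society*, **348**, 2845–2866.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*, Mathematical Centre Tracts, **112**, Amsterdam.

Derumigny, A. (2019). Estimation of a regular conditional functional by conditional U-statistics regression, arXiv:1903.10914.

Devroye, L. (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size, *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **4**, 154–157.

Devroye, L. and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate, *Journal of Statistical Planning and Inference*, **23**, 71–82.

Devroye, L. P. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation, *Annals of Statistics*, **8**, 231–239.

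Dony, J. and Mason, D. M. (2008). Uniform in bandwidth consistency of conditional U-statistics, *Bernoulli*, **14**, 1108–1133.

Erdos, J. A., Katavolos, A. and Shulman, V. S. (1998). Rank one subspaces of bimodules over maximal abelian selfadjoint algebras, *Journal of Functional Analysis*, **157**, 554–587.

Harel, M. and Puri, M. L. (2004). Universally consistent conditional U-statistics for absolutely regular processes and its applications for hidden Markov models, *Annals of the Institute of Statistical Mathematics*, **56**, 819–832.

Irle, A. (1997). On consistency in nonparametric estimation under mixing conditions, *Journal of Multivariate Analysis*, **60**, 123–147.

Kellerer, H. G. (1984). Duality theorems for marginal problems, *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, **67**, 399–432.

Shulman, V. S., Todorov, I. G. and Turowska, L. (2011). Closable multipliers, *Integral Equations and Operator Theory*, **69**, 29–62.

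Stone, C. (1977). Consistent nonparametric regression, *Annals of Statistics*, **5**, 595–620.

Stute, W. (1991). Conditional U-statistics, *Annals of Probability*, **19**, 812–825.

Stute, W. (1994). Universally consistent conditional U-statistics, *Annals of Statistics*, **22**, 460–473.

Vershik, A. M., Zatitskiy, P. B. and Petrov, F. V. (2013). Virtual continuity of measurable functions of several variables and embedding theorems, *Functional Analysis and Its Applications*, **47**, 165–173.

Vershik, A. M., Zatitskiy, P. B. and Petrov, F. V. (2014). Virtual continuity of measurable functions and its applications, *Russian Mathematical Surveys*, **69**, 1031–1063.
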